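# The complexity of minimal randomization in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian dual of the problem

$$\mathrm P\mapsto\inf_x\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\}$$

is also the dual of a linear program over probability measures. When solvable, this program has an optimal measure with at most $m+1$ atoms, and $\sqrt{2m}$ atoms suffice for quadratic forms. We show that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm improves the exponent in either bound, even on instances where far fewer atoms suffice. Fix $\epsilon\in(0,1)$. For piecewise linear data, it is NP-hard to distinguish problems having an optimal measure with at most $m^\epsilon$ atoms from problems in which every optimal measure has entropy at least $(1-\epsilon)\log m$. For quadratic forms with ellipsoidal constraints, it is NP-hard to distinguish problems with no duality gap from problems that need $m^{1/2-\epsilon}$ atoms. The same construction shows that the sparsest nonnegative solution of a linear system in $N$ unknowns is NP-hard to approximate within a factor $N^{1-\epsilon}$.

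**Contents**

- 1 Introduction
- 2 On the amount of randomization
- 3 The homogeneous quadratic case
- References
- A Proof of Theorem 1
- B Proof of Theorem 4

## 1 Introduction

Let $f_0,\dots,f_m$ be continuous functions on $R^n$. With the nonlinear program

$$\mathrm P\mapsto\inf_x\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\}$$

one associates its Lagrangian dual

$$\mathrm D\mapsto\sup_{\lambda\ge0}\inf_x\Big\{f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i]\Big\}$$

and its randomized version

$$\mathrm{PP}\mapsto\inf_\mu\Big\{\int f_0\,d\mu\ \Big|\ \int f_i\,d\mu\le b_i,\ i=1,\dots,m\Big\},$$

where $\mu$ ranges over probability measures. Lasserre [18] interprets the duality gap as the gain obtained by randomizing. Under mild conditions D and PP have the same value, and P attains that value exactly when a Dirac measure solves PP. This paper concerns how much randomization is needed to reach it.

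Two universal bounds are known. A solvable PP has an optimal solution with at most $m+1$ atoms (Richter [22], Tchakaloff [26]; compare [18, Theorem 3(b)]). If the $f_i$ are quadratic forms, $\sqrt{2m}$ atoms suffice (Barvinok [6], Pataki [20]). The number of atoms required by the worst instance of a moment problem has been studied under the name of Carathéodory number (see e.g. [9], [10]).

A given instance may need far fewer atoms, and only one if P is solvable with no duality gap. We ask whether an efficient algorithm can take advantage of this when D is tractable, that is, a linear or a semidefinite program. Unless $\mathsf P=\mathsf{NP}$, it cannot.

- When D is a linear program, one cannot find an optimal measure with $m^{1-\epsilon}$ atoms even if there is one with $m^\epsilon$ atoms. The obstruction concerns almost all of the mass, so it also applies to entropy (Section 2).
- In the quadratic case, one cannot find an optimal measure with $m^{1/2-\epsilon}$ atoms even if there is no duality gap (Section 3).

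For sparse solutions of linear systems, Amaldi and Kann [1], building on Arora et al. [2], excluded approximation within $2^{\log^{1-\epsilon}N}$ unless NP has quasi-polynomial algorithms. For the related closest vector problem, Dinur et al. [11] proved NP-hardness within $N^{c/\log\log N}$. For nonnegative solutions we obtain NP-hardness with the optimal exponent. A lower bound on supports, whatever its size, does not bound entropy, since most atoms could have negligible weight.

Exact entropy minimization over a polytope is NP-hard [17]. For couplings and for set cover it can nevertheless be done within an additive constant [8], [7], whereas we find that the error is $(1-\epsilon)\log N$ in general. NP-hardness was also known for $\ell_p$ minimization with $p<1$ [13] and for semidefinite completion under a rank constraint [12].

The proof uses the PCP theorem [3], [4] and the lossless expanders of Guruswami, Umans and Vadhan [14]. Its main step shows that a hash tree built from such expanders turns locally consistent distributions of low entropy into a global assignment. Several ingredients have earlier sources:

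- Hash trees are due to Merkle [19], and local distributions to Sherali and Adams [23].
- Arguments along one path of a hash tree, and with local distributions on the wires of a circuit, occur in cryptography [15], [16].
- Conditioning a relaxation is a standard rounding device [5].
- Our two-level construction is in the spirit of proof composition [4].
- Dispersers were used to obtain polynomial gaps for other problems by Umans [27].

## 2 On the amount of randomization

All logarithms are to base 2, and all reductions are deterministic and run in polynomial time. The entropy of a discrete probability measure is $H(\mu):=-\sum_x\mu(x)\log\mu(x)$. We put $H(\mu):=\infty$ if $\mu$ is not discrete.

We begin with a finite set $X$ of $N$ points. For a matrix $A$ whose columns are indexed by $X$, let

$$\Pi(A):=\Big\{\mu\in R^X\ \Big|\ \mu\ge0,\ \sum_x\mu(x)=1,\ A\mu=0\Big\}.$$

**Theorem 1** *Fix $\epsilon\in(0,1)$. Given $A\in\{0,\pm1\}^{2N\times N}$ with $\Pi(A)\neq\emptyset$, and a partition of $X$ into at most $N^\epsilon$ blocks, it is NP-hard to distinguish the following cases.*

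*(a) $\Pi(A)$ contains the uniform distribution on a set that meets each block at most once.*

*(b) Every probability measure $\mu$ on $X$ with $\|A\mu\|_\infty\le N^{-7}$ satisfies*

$$\mu\big(\{x\mid\mu(x)>N^{\epsilon-1}\}\big)\le\epsilon.\tag{1}$$

*This remains true if $N$ is required to exceed any given constant.*

The proof is given in Appendix A. We first draw some consequences and then describe the underlying mechanism.

### 2.1 Atoms and entropy

**Corollary 2** *Fix $\epsilon,p\in(0,1)$, and assume $\mathsf P\ne\mathsf{NP}$. For each requirement below, no polynomial-time algorithm finds a point $\mu$ meeting it in every nonempty $\Pi(A)$ with $A\in\{0,\pm1\}^{2N\times N}$.*

*(a) The number of atoms of $\mu$ is within a factor $N^{1-\epsilon}$ of the minimum.*

*(b) $H(\mu)$ exceeds the minimum by at most $(1-\epsilon)\log N$.*

*(c) $\sum_x\mu(x)^p$ is within a factor $N^{1-p-\epsilon}$ of the minimum.*

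**Proof:** Apply Theorem 1 with $\epsilon':=\epsilon/4$. In its first case, the three minima are at most $N^{\epsilon'}$, $\epsilon'\log N$ and $N^{\epsilon'}$. In its second case, (1) shows that they are at least

$$(1-\epsilon')N^{1-\epsilon'},\qquad(1-\epsilon')^2\log N,\qquad(1-\epsilon')N^{(1-p)(1-\epsilon')}.$$

For large $N$, any of the three algorithms would separate the cases. ♠

With $\epsilon=0$, every point of $\Pi(A)$ meets all three requirements. Hence the exponents in (a) and (c), and the constant in (b), are optimal. In terms of P, a single variable is enough.

**Corollary 3** *Fix $\epsilon\in(0,1)$. Consider problems P on $R$ with continuous piecewise linear data, which satisfy Slater's condition and $\max\mathrm D=\min\mathrm{PP}=0$. It is NP-hard to distinguish the following cases.*

*(a) PP has an optimal solution with at most $m^\epsilon$ atoms.*

*(b) Every optimal solution of PP has entropy at least $(1-\epsilon)\log m$, and hence at least $m^{1-\epsilon}$ points in its support.*

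**Proof:** Take $A$ from Theorem 1 with $\epsilon':=\epsilon/4$ and $X=\{1,\dots,N\}$. Put $m:=4N$ and $b_i:=0$. On $X$, let $f_0:=0$ and let $f_1,\dots,f_m$ be the rows of $A$ and $-A$. Put $f_0(0):=1$ and $f_i(0):=-1$ for $i\ge1$. Interpolate linearly between consecutive integers, and extend by constants outside $[0,N]$.

The point $0$ is strictly feasible. The multiplier $\lambda=0$ and any measure in $\Pi(A)$ show that $\max\mathrm D=\min\mathrm{PP}=0$. The first case of Theorem 1 therefore gives (a).

An optimal $\mu$ is carried by $[1,\infty)$. Draw $x$ from $\mu$ and round $\min(x,N)$ at random to a neighbouring integer, preserving its mean. The resulting law belongs to $\Pi(A)$ and has entropy at most $H(\mu)+1$. In the second case of Theorem 1 we obtain $H(\mu)\ge(1-\epsilon')^2\log N-1$, which gives (b) for large $N$. ♠

### 2.2 Locally consistent randomization

By the PCP theorem [3], [4], there is a constant $\delta\in(0,1)$ with the following property. Call a 3-CNF formula *far* if every assignment violates at least a fraction $\delta$ of its clauses. Then it is NP-hard to distinguish satisfiable formulas from far ones.

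A *network* consists of finitely many variables, called *wires*, with values in $\Sigma:=\{0,1\}^K$, and of constraints that involve at most three wires each.

A *pseudo-law of order $L\ge3$ and defect $\xi$* assigns a probability measure $p_S$ on $\Sigma^S$ to each set $S$ of at most $L$ wires, in such a way that

- $p_S$ is the marginal of $p_{S'}$ whenever $S\subseteq S'$;
- each constraint fails with probability at most $\xi$.

Every event involving at most $L$ wires then has a well-defined probability, denoted by $\Pr$. A joint law of all the wires need not exist. We write $\mathrm E_\omega$ for the uniform average over an index $\omega$.

**Theorem 4** *For every integer $t\ge8$ there is a constant $c$, depending on $t$ only, with the following property. Fix a multiple $C\ge4t$ of $t$. Let $\ell$ be an integer that is sufficiently large in terms of $t$ and $C$, and put*

$$k:=C\ell,\qquad K:=(1+2/t)k.$$

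*From a 3-CNF formula with at most $2^\ell$ variables and clauses, one can build in time polynomial in $2^\ell$ a network with at most $2^{c\ell}$ wires, and a family of wires $(Z_\omega)_{\omega\in\Omega}$ with $|\Omega|\le2^{c\ell}$, such that:*

*(a) if the formula is satisfiable, some assignment of the wires satisfies every constraint;*

*(b) if the formula is far, then for every pseudo-law of order 5 and defect $2^{-\ell}$, and all sets $H_\omega\subseteq\Sigma$ with $|H_\omega|\le2^k$,*

$$\mathrm E_\omega\Pr(Z_\omega\in H_\omega)\le t^{-2}.\tag{2}$$

The proof is given in Appendix B. Since $c$ does not depend on $C$, the number of values over which $Z_\omega$ must spread can be made much larger than the number of wires. This is what produces the optimal exponents.

The idea is as follows. Hash the variables of the formula along a binary tree, with a separate seed for each level, and introduce wires for all choices of seeds. A lossless hash has two properties: a likely output usually comes from a likely input, and it usually determines that input. A likely value at the root can therefore be decoded down to each leaf. Every step involves only a few wires, yet the decoded values form a single global assignment, which must satisfy most clauses.

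For a formula of size $2^\ell$, this tree has $2^{O(\ell\log\ell)}$ choices of seeds, which is too many. We use instead a tree of degree $\ell$, and control each of its nodes by a small binary tree.

## 3 The homogeneous quadratic case

Consider the maximization of the Euclidean norm over an intersection of centred ellipsoids in $R^n$:

$$\mathrm P\mapsto\min_x\{-x'x\mid x'Q_ix\le2,\ i=1,\dots,m\},\qquad Q_i\succ0.\tag{3}$$

The origin is strictly feasible. As in [18, Section 3.1], PP is a semidefinite program in the matrix $Y:=\int xx'\,d\mu$. The least number of atoms of a measure with a given $Y\ne0$ is the rank of $Y$.

**Theorem 5** *Fix $\epsilon\in(0,1)$. Consider problems (3) with $m=2n^2$, with all entries of the $Q_i$ in $\{-1,0,1,2,3\}$, and with $\max\mathrm D=\min\mathrm{PP}=-1$. It is NP-hard to distinguish the following cases.*

*(a) There is no duality gap, that is, $\min\mathrm P=-1$.*

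*(b) For every $Y\succeq0$ such that*

$$\operatorname{trace}Y\ge1-n^{-8},\qquad\langle Q_i,Y\rangle\le2+n^{-8},\quad i=1,\dots,m,\tag{4}$$

*the $\lfloor n^{1-\epsilon}\rfloor$ largest eigenvalues sum to at most $\epsilon\operatorname{trace}Y$. In particular, the support of every optimal solution of PP has more than $n^{1-\epsilon}\ge m^{1/2-\epsilon}$ points.*

**Proof:** Take an instance of Theorem 1 with $\epsilon':=\epsilon/3$ and $n:=N$ large. Let $g$ range over the quadratic forms

$$\sum_uA_{iu}x_u^2\quad(i=1,\dots,2N),\qquad2x_ux_w\quad(u<w\text{ in the same block}).$$

For each $g$, impose the two constraints $2x'x\pm g(x)\le2$. Their matrices are positive definite and have the stated entries. Repeat constraints until $m=2n^2$.

Giving the multiplier $1/4$ to both constraints of one pair shows that $\sup\mathrm D\ge-1$. For $\mu\in\Pi(A)$, the matrix $\operatorname{diag}(\mu)$ is feasible and has trace 1. Hence $\max\mathrm D=\min\mathrm{PP}=-1$. If $\mu$ is as in Theorem 1(a), then $x_u:=\sqrt{\mu(u)}$ is feasible for P with value $-1$.

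Now assume Theorem 1(b), and let $Y$ satisfy (4). The matrix $G$ of each form $g$ satisfies $|\langle G,Y\rangle|\le3n^{-8}$. Write $Y/\operatorname{trace}Y$ as the Gram matrix of vectors $v_1,\dots,v_n$, and put $\mu(u):=\|v_u\|^2$. Then $\|A\mu\|_\infty\le4n^{-8}\le n^{-7}$. Moreover, $|v_u'v_w|\le2n^{-8}$ for distinct $u,w$ in one block.

The matrix $\sum_uv_uv_u'$ has the same nonzero eigenvalues as $Y/\operatorname{trace}Y$. By (1), the terms with $\mu(u)>n^{\epsilon'-1}$ have total trace at most $\epsilon'$. Within one block, the sum of the other terms has the same norm as their Gram matrix, which is at most

$$n^{\epsilon'-1}+2n^{-7}\le2n^{\epsilon'-1}.$$

There are at most $n^{\epsilon'}$ blocks, so the $r$ largest eigenvalues sum to at most $\epsilon'+2rn^{2\epsilon'-1}$. For $r\le n^{1-\epsilon}$ and $n$ large, this is at most $\epsilon$. ♠

Thus, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns a solution of (4) of rank at most $m^{1/2-\epsilon}$ on all such instances without a duality gap. Some requirement of high accuracy is necessary here, because rank $O(\log m)$ suffices for any fixed relative error [24].

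## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoret. Comput. Sci. 209*, pp. 237–260, 1998.

[2] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations, *J. Comput. System Sci. 54*, pp. 317–331, 1997.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems, *J. ACM 45*, pp. 501–555, 1998.

[4] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP, *J. ACM 45*, pp. 70–122, 1998.

[5] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS*, 2011.

[6] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom. 13*, pp. 189–202, 1995.

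[7] J. Cardinal, S. Fiorini and G. Joret. Tight results on minimum entropy set cover, *Algorithmica 51*, pp. 49–60, 2008.

[8] F. Cicalese, L. Gargano and U. Vaccaro. Minimum-entropy couplings and their applications, *IEEE Trans. Inform. Theory 65*, 2019.

[9] P.J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions, arXiv:1903.00598.

[10] P.J. di Dio and K. Schmüdgen. The multidimensional truncated moment problem: Carathéodory numbers, arXiv:1703.01494.

[11] I. Dinur, G. Kindler, R. Raz and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard, *Combinatorica 23*, pp. 205–243, 2003.

[12] M. E.-Nagy, M. Laurent and A. Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint, in *Discrete Geometry and Optimization*, Springer, 2013.

[13] D. Ge, X. Jiang and Y. Ye. A note on the complexity of $L_p$ minimization, *Math. Progr. 129*, pp. 285–299, 2011.

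[14] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM 56*, Article 20, 2009.

[15] P. Hubáček and D. Wichs. On the communication complexity of secure function evaluation with long output, *Proc. ITCS*, 2015.

[16] Y.T. Kalai, R. Raz and R.D. Rothblum. How to delegate computations: the power of no-signaling proofs, *Proc. STOC*, 2014.

[17] M. Kovačević, I. Stanojević and V. Šenk. On the entropy of couplings, *Inform. and Comput. 242*, pp. 369–382, 2015.

[18] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42 (E)*, pp. E27–E68, 2001.

[19] R.C. Merkle. A digital signature based on a conventional encryption function, *Proc. CRYPTO*, 1987.

[20] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res. 23*, pp. 339–358, 1998.

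[21] P. Raghavendra and D. Steurer. How to round any CSP, *Proc. FOCS*, 2009.

[22] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Bl. Deutsch. Ges. Versicherungsmath. 3*, 1957.

[23] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math. 3*, pp. 411–430, 1990.

[24] A.M.-C. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction, *Math. Oper. Res. 33*, pp. 910–920, 2008.

[25] A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors, *Combinatorica 27*, pp. 213–240, 2007.

[26] V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs, *Bull. Sci. Math. 81*, pp. 123–134, 1957.

[27] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems, *Proc. FOCS*, 1999.

## A Proof of Theorem 1

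**(i) The instance.** Fix an integer $t\ge8/\epsilon$ and put $L:=t+4$. We apply Theorem 4 to a formula that is either satisfiable or far, with $C$ chosen below.

Define sets of wires $S_j$, indexed by a disjoint union $J=J_0\cup J_1$.

- The indices in $J_0$ list every set of at most $L$ wires once, including the empty set.
- For each $(\omega_1,\dots,\omega_t)\in\Omega^t$, the set $J_1$ contains $t|J_0|$ indices with $S_j=\{Z_{\omega_1},\dots,Z_{\omega_t}\}$.

Then $8\le|J|\le2^{c'\ell}$, where $c'$ depends on $t$ only. Choose a multiple $C$ of $t$ with $C\ge\max(4t,2c'+1)$. Take $\ell$ large enough for Theorem 4, with $2^\ell$ at most a constant times the size of the formula. Put

$$N:=2|J|^22^{KL}.$$

This is polynomial in $2^\ell$, and it exceeds any given constant if $\ell$ is large. Since $2|J|^2\le2^k$ and $KL\le(t+7)k$, we have $N\le2^{k(t+8)}$. Consequently,

$$3/N\le2^{-kt}\le N^{\epsilon-1},\qquad|J|+1\le2^k\le N^\epsilon.\tag{5}$$

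For each $j\in J$, the set $X$ has a block $\{(j,a)\mid a\in\Sigma^{S_j}\}$. One further block $X_*$ brings the number of points to $N$, so that $|X_*|\ge N/2$. Fix $x_*\in X_*$. The system $A\mu=0$ consists of the equations

$$\begin{aligned}
\mu(j,a)&=\sum_{a'\text{ extends }a}\mu(j',a')&&\text{if }j\ne j'\text{ and }S_j\subseteq S_{j'},\\
\mu(j,a)&=0&&\text{if }a\text{ violates a constraint whose wires lie in }S_j,\\
\mu(x)&=\mu(x_*)&&\text{if }x\in X_*\setminus\{x_*\}.
\end{aligned}$$

There are at most $2N$ equations, with coefficients $0,\pm1$. Add zero rows to obtain exactly $2N$. The uniform distribution on $X_*$ belongs to $\Pi(A)$.

If the formula is satisfiable, take an assignment $a$ from Theorem 4(a). The uniform distribution on the points $(j,a|_{S_j})$, $j\in J$, gives case (a).

From now on the formula is far, and $\mu$ is a probability measure with $\|A\mu\|_\infty\le N^{-7}$. By (5), it suffices to show that the points of mass greater than $2^{-kt}$ have total mass at most $\epsilon$.

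**(ii) A pseudo-law close to $\mu$.** Each point of $X_*$ has mass at most $2/N+2N^{-7}\le2^{-kt}$. Let $\gamma$ be the mass of the one-point block with $S_j=\emptyset$. Every block indexed by $J$ has mass within $N^{-7}$ of $\gamma$, so $\gamma\le2/|J|$. If $\gamma\le N^{-2}$, no point has mass greater than $2^{-kt}$ and we are done.

Otherwise put $q_j:=\mu(j,\cdot)/\gamma$. These functions satisfy the marginal equations within $N^{-5}$. We make the equations exact by a smoothing device, as in [21].

Regard $\Sigma^S$ as a vector space over the field with two elements. For a character $\chi$ of $\Sigma^S$, let $j(\chi)\in J_0$ index the set of wires on which $\chi$ depends. Define

$$y_\chi:=\sum_aq_{j(\chi)}(a)\chi(a),\qquad\tilde q_S:=|\Sigma|^{-|S|}\sum_\chi y_\chi\chi.$$

The functions $\tilde q_S$ have total mass 1 and exactly consistent marginals. If $S_j=S$, then $y_\chi$ is within $N^{-4}$ of $\sum_aq_j(a)\chi(a)$. Fourier inversion gives $\|\tilde q_S-q_j\|_\infty\le N^{-4}$. Therefore

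$$p_S:=(1-N^{-3})\tilde q_S+N^{-3}|\Sigma|^{-|S|}$$

is nonnegative, and

$$\|p_{S_j}-q_j\|_\infty\le3N^{-3},\qquad j\in J.\tag{6}$$

A local assignment that violates a constraint has probability at most $4N^{-3}$. Hence $(p_S)$ is a pseudo-law of order $L$ and defect $4N^{-2}$.

**(iii) Conditioning.** Call a value $(a_1,\dots,a_t)$ of $(Z_{\omega_1},\dots,Z_{\omega_t})$ *large* if its probability is at least $2^{-kt}$. All prefixes of a large value have probability at least $2^{-kt}$. By the chain rule, there is also an index $i$ with

$$\Pr(Z_{\omega_i}=a_i\mid Z_{\omega_1}=a_1,\dots,Z_{\omega_{i-1}}=a_{i-1})\ge2^{-k}.\tag{7}$$

Fix $i$, the indices $\omega_1,\dots,\omega_{i-1}$, and a prefix $(a_1,\dots,a_{i-1})$ of probability at least $2^{-kt}$. Conditioning on this prefix gives a pseudo-law of order 5 and defect $4/N\le2^{-\ell}$, which does not depend on $\omega_i$. For each $\omega_i$, at most $2^k$ values $a_i$ satisfy (7). By (2), their total conditional probability is at most $t^{-2}$ on average over $\omega_i$.

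Weighting by the probabilities of the prefixes and summing over $i$, we obtain

$$\mathrm E_{\omega_1,\dots,\omega_t}\Pr\big((Z_{\omega_1},\dots,Z_{\omega_t})\text{ takes a large value}\big)\le1/t.\tag{8}$$

**(iv) Conclusion.** Let $X'$ consist of the blocks indexed by $J_0$, together with the large values in the blocks indexed by $J_1$. By (6) and (8),

$$\mu(X')\le\gamma\big(|J_0|+|J_1|/t\big)+3N^{-2}\le5/t\le\epsilon.$$

Every other point $(j,a)$ has mass at most $\gamma(2^{-kt}+3N^{-3})\le2^{-kt}$, because $\gamma\le1/4$. This proves (1). ♠

## B Proof of Theorem 4

Constants implied by $O(\cdot)$ depend on $t$ only. We assume throughout that $\ell$ is large in terms of $t$ and $C$. In particular, $k+\ell\le K\le\ell^2$.

### B.1 Lossless families

A family of maps $h_1,\dots,h_\nu$ on a finite set is *$(M,\eta)$-lossless* if

$$\mathrm E_r|h_r(S)|\ge(1-\eta)|S|\qquad\text{whenever }|S|\le M.$$

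The index $r$ is called the *seed*. We use the following result.

**Lossless expanders** [14, Section 3]. *Fix $\alpha>0$. For integers $a$ and $2\le M\le2^a$, and $\eta\in(0,1)$, there is an $(M,\eta)$-lossless family on $\{0,1\}^a$ with*

$$\nu\le c_\alpha\,(a\log M/\eta)^{1+1/\alpha}$$

*seeds and a common range of size at most $\nu^2M^{1+\alpha}$. The maps are computable deterministically in time polynomial in $a$ and $\nu$.*

Take $\alpha:=1/t$ and $M:=2^{k+\ell}$. Suppose that $2\le d\le\ell$ and $1/\eta\le\ell^{O(1)}$. On $\Sigma^d$ we obtain a family with $\nu\le\ell^{O(1)}$ seeds, whose range has size at most

$$\nu^2M^{1+1/t}\le2^{k+k/t+3\ell}\le2^K.$$

We may therefore regard it as a family of maps from $\Sigma^d$ to $\Sigma$.

A value of a random variable $U$ is *$\theta$-heavy* if it has probability at least $1/\theta$. There are at most $\theta$ such values. We write "$U$ is $\theta$-heavy" for the event that $U$ takes one of them. The next lemma is a form of the correspondence between expanders and condensers [25].

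**Lemma 6** *Let $(h_r)$ be $(M,\eta)$-lossless, and let $U$ be a random variable in its domain. There are maps $D_r$ such that the following hold for every positive integer $\theta\le M$.*

*(a) $\mathrm E_r\Pr\big(U\text{ is }\theta\text{-heavy},\ D_r(h_r(U))\ne U\big)\le\eta$.*

*(b) For any sets $H_r$ of size at most $\theta'$,*

$$\mathrm E_r\Pr\big(U\text{ is not }\theta\text{-heavy},\ h_r(U)\in H_r\big)\le\eta+\theta'/\theta.$$

**Proof:** List the domain as $u_1,u_2,\dots$ in order of nonincreasing probability. Let $D_r(y)$ be the first preimage of $y$ under $h_r$, or $u_1$ if there is none.

(a) In an initial segment $S$ of the list, exactly $|S|-|h_r(S)|$ elements are decoded incorrectly. If $|S|\le M$, this number is at most $\eta|S|$ on average over $r$. The law of $U$, restricted to its heavy values, is a nonnegative combination of indicators of such segments. Summing proves (a).

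(b) The law of $U$, restricted to the other values, lies in the polytope

$$\Big\{z\ \Big|\ 0\le z_u\le1/\theta,\ \sum_uz_u\le1\Big\}.$$

The vertices of this polytope are the vectors $\theta^{-1}1_S$ with $|S|\le\theta$. For such a set,

$$|\{u\in S\mid h_r(u)\in H_r\}|\le\theta'+|S|-|h_r(S)|,$$

and the right side averages to at most $\theta'+\eta\theta$. The claim follows by linearity. ♠

### B.2 The network

A *gate* is a new wire, together with a constraint that makes it a given function of at most two earlier wires. Fix an integer $t_0$ with $(1-\delta)^{t_0}\le1/(2t^2)$.

**The main tree.** Take a complete $\ell$-ary tree of height $T:=\lceil\ell/\log\ell\rceil$. It has at least $2^\ell$ leaves. Give each leaf a wire, and assign the variables of the formula to distinct leaves. The first bit of a leaf wire is its truth value. Each clause becomes a constraint on these truth values. All other constraints will come from gates.

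Let $(h_r)_{r\le\nu_1}$ be an $(M,\ell^{-2})$-lossless family from $\Sigma^\ell$ to $\Sigma$. For $s\in\{1,\dots,\nu_1\}^T$ and a node $u$ of height $j$, we create a wire $Y(u,s)$ that depends only on $u$ and $s_1,\dots,s_j$. At a leaf, this is the leaf wire. If $u$ has children $u_1,\dots,u_\ell$, its intended value is

$$Y(u,s)=h_{s_j}\big(Y(u_1,s),\dots,Y(u_\ell,s)\big).$$

We compute this value with $\ell^{O(1)}$ gates, which extract the input bits, simulate a Boolean circuit for $h_{s_j}$, and assemble the output.

For a nonleaf $u$ and fixed $s_1,\dots,s_{j-1}$, the *module* of $(u,s)$ is the list of the $\ell$ input wires and of all wires in these circuits, for all $\nu_1$ values of $s_j$. Choose a power of two $G=2^e\le\ell^{O(1)}$ that bounds both $3t_0T$ and the length of every module.

**Digests.** Put $\eta:=(eG\ell^2)^{-1}$, and let $(g_r)_{r\le\nu_2}$ be an $(M,\eta)$-lossless family from $\Sigma^2$ to $\Sigma$.

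Given a nonempty list of at most $G$ wires, repeat entries until its length is $G$, and place them at the leaves of a binary tree of height $e$. For each node of height $i\ge1$ and each choice of seeds $(\sigma_1,\dots,\sigma_i)$, create a gate. It applies $g_{\sigma_i}$ to the two child wires belonging to $(\sigma_1,\dots,\sigma_{i-1})$. The root wire belonging to $\sigma\in\{1,\dots,\nu_2\}^e$ is the *$\sigma$-digest* of the list.

Let $W(u,s,\sigma)$ be the $\sigma$-digest of the module of $(u,s)$.

**Outputs.** An element of $\Omega$ is a tuple

$$\omega=(s,\sigma,c_1,\dots,c_{t_0},\rho),$$

where $s,\sigma$ are as above, the $c_i$ are clauses, and $\rho\in\{1,\dots,\nu_2\}^e$. List the wires $W(u,s,\sigma)$ for all proper ancestors $u$ of the variables in $c_1,\dots,c_{t_0}$. There are at most $3t_0T$ of them. Let $Z_\omega$ be the $\rho$-digest of this list.

We have $\ell^T\le2^{2\ell}$, $\nu_1^T\le2^{O(\ell)}$ and $\nu_2^e\le2^{O(\log^2\ell)}$. Hence the number of wires and $|\Omega|$ are at most $2^{c\ell}$, with $c$ depending on $t$ only. The network, including the tables of its gates, can be built in time polynomial in $2^\ell$.

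If the formula is satisfiable, put a satisfying assignment on the leaves and evaluate the gates in order. This proves (a).

### B.3 Decoding digests and modules

Fix a pseudo-law of order 5 and defect $2^{-\ell}\le\eta$. Every union bound below involves at most five wires, so it takes place in an ordinary probability space. Put

$$\beta:=4e\eta=\frac4{G\ell^2},\qquad\theta_*:=2^k\eta^{-e}.$$

Since $\eta^{-2e}\le2^{O(\log^2\ell)}$, we have $\theta_*\eta^{-e}\le M$.

**Lemma 7** *Let $R_\sigma$ be the $\sigma$-digest of a fixed list, and let $w$ be a wire of the list. There are maps $\psi_{\sigma,w}:\Sigma\to\Sigma$ with the following property. For every positive integer $\theta\le\theta_*$ and all sets $H_\sigma$ of size at most $\theta$,*

$$\mathrm E_\sigma\Pr\Big(R_\sigma\in H_\sigma\text{ and }\big[w\ne\psi_{\sigma,w}(R_\sigma)\text{ or }w\text{ is not }\theta\eta^{-e}\text{-heavy}\big]\Big)\le\beta.$$

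**Proof:** Let $v_e=R_\sigma,v_{e-1},\dots,v_0=w$ be the wires on the path to one occurrence of $w$. Let $U_i$ be the pair of inputs of $v_i$. The law of $U_i$ does not depend on $\sigma_i$. With $\sigma_1,\dots,\sigma_{i-1}$ fixed, Lemma 6 therefore gives maps $D^i_r$ for $U_i$.

Let $\psi_e$ be the identity, and let $\psi_{i-1}$ be the component of $D^i_{\sigma_i}\circ\psi_i$ that corresponds to $v_{i-1}$. Put $\psi_{\sigma,w}:=\psi_0$.

Write $\theta_i:=\theta\eta^{i-e}$. Let $H^e:=H_\sigma$, and for $i<e$ let $H^i$ be the set of $\theta_i$-heavy values of $v_i$. Thus $|H^i|\le\theta_i$. Let $B_i$ be the event

$$R_\sigma\in H_\sigma\quad\text{and}\quad\big[v_i\ne\psi_i(R_\sigma)\text{ or }v_i\notin H^i\big].$$

The event $B_e$ is empty.

A component of a heavy pair is heavy with the same parameter. Hence, in the joint law of $R_\sigma$, $v_i$ and $U_i$, the event $B_{i-1}$ implies either $B_i$ or one of the following:

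1. $v_i\ne g_{\sigma_i}(U_i)$;
2. $g_{\sigma_i}(U_i)\in H^i$, but $U_i$ is not $\theta_{i-1}$-heavy;
3. $U_i$ is $\theta_{i-1}$-heavy, but $D^i_{\sigma_i}(g_{\sigma_i}(U_i))\ne U_i$.

The first event has probability at most $\eta$. By Lemma 6, the probabilities of the other two average over $\sigma_i$ to at most $2\eta$ and $\eta$. It follows that $\mathrm E_\sigma\Pr(B_0)\le4e\eta$. ♠

The $\ell$ inputs of a module need not have a joint law, so Lemma 6 cannot be applied to them directly. Their decoded values do have one.

**Lemma 8** *Fix a module, with inputs $U_1,\dots,U_\ell$, outputs $Y_r$ $(r\le\nu_1)$ and digests $W_\sigma$. There are maps $F_{\sigma,r,i}:\Sigma\to\Sigma$ such that, for each $i$,*

$$\mathrm E_{\sigma,r}\Pr\big(W_\sigma\text{ is }\theta_*\text{-heavy},\ U_i\ne F_{\sigma,r,i}(Y_r)\big)\le25\ell^{-2}.$$

**Proof:** Let $\mathcal H_\sigma$ be the event that $W_\sigma$ is $\theta_*$-heavy. For each wire $w$ of the module, put $\hat w:=\psi_{\sigma,w}(W_\sigma)$. By Lemma 7,

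$$\mathrm E_\sigma\Pr(\mathcal H_\sigma,\ w\ne\hat w)\le\beta.\tag{9}$$

Consider one gate, in the joint law of its wires and $W_\sigma$. If the decoded values violate it, then either the actual values violate it or one of its wires is decoded incorrectly. The probability that this happens together with $\mathcal H_\sigma$ averages to at most $\eta+3\beta\le4\beta$.

Whether the decoded values violate a gate depends on $W_\sigma$ alone. We may therefore take a union over all the gates of the module, of which there are at most $G$. Writing $\hat U:=(\hat U_1,\dots,\hat U_\ell)$, we obtain

$$\mathrm E_\sigma\Pr\big(\mathcal H_\sigma,\ \hat Y_r\ne h_r(\hat U)\text{ for some }r\big)\le4G\beta.\tag{10}$$

For fixed $\sigma$, the vector $\hat U$ is a function of $W_\sigma$. Its law does not depend on $r$, and it is $\theta_*$-heavy on $\mathcal H_\sigma$. Lemma 6(a) provides maps $D_r$ with

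$$\mathrm E_r\Pr\big(\mathcal H_\sigma,\ D_r(h_r(\hat U))\ne\hat U\big)\le\ell^{-2}.\tag{11}$$

Let $F_{\sigma,r,i}$ be the $i$th component of $D_r$. In the joint law of $W_\sigma$, $Y_r$ and $U_i$, combine (10) and (11) with (9) for $w=Y_r$ and for $w=U_i$. The resulting bound is $\ell^{-2}+(4G+2)\beta\le25\ell^{-2}$. ♠

### B.4 Proof of (b)

Let $Y_s$ denote the wire $Y(u,s)$ at the root of the main tree. For fixed $s$ and $\sigma$, define maps $\phi_u:\Sigma\to\Sigma$ from the root downwards. At the root take the identity. If $u$ has height $j$ and $i$th child $u_i$, put

$$\phi_{u_i}:=F_{\sigma,s_j,i}\circ\phi_u,$$

using Lemma 8 for the module of $(u,s)$.

For $y\in\Sigma$, the first bits of the values $\phi_u(y)$ at the leaves form a truth assignment $x_{s,\sigma}(y)$. Neither this assignment nor the law of $Y_s$ depends on the clauses occurring in $\omega$. Since the formula is far,

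$$\mathrm E_\omega\Pr\big(x_{s,\sigma}(Y_s)\text{ satisfies all of }c_1,\dots,c_{t_0}\big)\le(1-\delta)^{t_0}\le\frac1{2t^2}.\tag{12}$$

For a node $u$, let $B(u)$ be the event that $Z_\omega\in H_\omega$ and $Y(u,s)\ne\phi_u(Y_s)$. It is empty at the root. Follow the path from the root to the variable in a given position of a given clause of $\omega$, and consider one step, from $u$ of height $j$ to its child $u_i$.

In the joint law of the five wires

$$Z_\omega,\quad Y_s,\quad W(u,s,\sigma),\quad Y(u,s),\quad Y(u_i,s),$$

the event $B(u_i)$ implies either $B(u)$ or one of the following:

1. $Z_\omega\in H_\omega$, but $W(u,s,\sigma)$ is not $\theta_*$-heavy;
2. $W(u,s,\sigma)$ is $\theta_*$-heavy, but $Y(u_i,s)\ne F_{\sigma,s_j,i}(Y(u,s))$.

The wire $W(u,s,\sigma)$ belongs to the list whose $\rho$-digest is $Z_\omega$. By Lemma 7 with $\theta=2^k$, the probability of the first event averages over $\rho$ to at most $\beta\le4\ell^{-2}$. By Lemma 8, the probability of the second averages over $\sigma$ and $s_j$ to at most $25\ell^{-2}$. The path has $T\le\ell$ steps, so its leaf $v$ satisfies

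$$\mathrm E_\omega\Pr(B(v))\le29/\ell.$$

Now fix $a\le t_0$, and use the joint law of $Z_\omega$, $Y_s$ and the leaf wires of $c_a$. The actual values of these leaves violate $c_a$ with probability at most $2^{-\ell}$. Therefore

$$\mathrm E_\omega\Pr\big(Z_\omega\in H_\omega,\ x_{s,\sigma}(Y_s)\text{ violates }c_a\big)\le2^{-\ell}+87/\ell\le88/\ell.$$

This event and the event in (12) involve only $Z_\omega$ and $Y_s$. A last union bound gives

$$\mathrm E_\omega\Pr(Z_\omega\in H_\omega)\le\frac1{2t^2}+\frac{88t_0}{\ell}\le\frac1{t^2}$$

for large $\ell$, which is (2). ♠
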